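# A Short Proof of the Converse Theorem for Strong Robust Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a differential inclusion on $\mathbb R^n$ whose right-hand side is upper semicontinuous with nonempty, compact, and convex images, together with initial and unsafe sets whose closures are disjoint. Maghenem and Karaki proved that such a system is strongly robustly safe if and only if it admits a continuously differentiable barrier certificate. We give a short, self-contained proof of this equivalence under the same assumptions. The certificate is a constant minus a locally finite sum of explicit bumps, each a function of the distance to a truncated convex cone. Its construction only requires extending solutions along line segments. No approximation of the right-hand side, time-to-impact function, or smoothing procedure is involved.

## I. Introduction

A system is safe when none of its motions leads from a prescribed initial set to a prescribed unsafe set. Barrier functions reduce this property of solutions to pointwise inequalities [2]. Converse theorems identify the systems for which such a reduction is possible.

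### A. Motivation

We study the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n,$$
with an initial set $X_o\subset\mathbb R^n$ and an unsafe set $X_u\subset\mathbb R^n$.

**Definition 1 (Safety and robust safety).** A differential inclusion is *safe* with respect to $(X_o,X_u)$ if no solution starting in $X_o$ meets $X_u$. We call $\Sigma$ *robustly safe* if $\dot x\in F(x)+\varepsilon(x)\mathbb B$ is safe for some continuous $\varepsilon:\mathbb R^n\to\mathbb R_{>0}$, where $\mathbb B$ is the closed unit ball.

To account for measurement errors, Maghenem and Karaki [1] also perturb the argument of $F$. They call the resulting property *strong robust safety* (Definition 3 below) and characterize it by barrier functions in [1, Theorem 2]. That theorem is brief to state, but its proof rests on a long chain of constructions. Our aim is to prove it directly.

### B. Background

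**Definition 2 (Barrier certificate).** A function $B:\mathbb R^n\to\mathbb R$ is a *barrier function candidate* if $B\le 0$ on $X_o$ and $B>0$ on $X_u$. We write $K:=\{x:B(x)\le 0\}$. A candidate is a *barrier certificate* if it is continuously differentiable and
$$\langle\nabla B(x),\eta\rangle<0\qquad\forall x\in\partial K,\ \forall\eta\in F(x).\tag{1}$$

Converse theorems for smooth vector fields were obtained by Wisniewski and Sloth [3] on compact manifolds, and by Ratschan [4] when the complement of $X_u$ is bounded. Liu [5] derived a related result from converse Lyapunov theory, under a compactness or global Lipschitz hypothesis.

Maghenem and Ghanbarpour [6] treated robust safety for continuous set-valued $F$ without boundedness assumptions. They establish contractivity and recurrence properties of a reachable set, analyze the possibly discontinuous time to impact its boundary, and mollify this function with a state-dependent radius. The converse implication in [1] uses their theorem, after inserting a continuous set-valued map between $F$ and its perturbation.

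Similar questions arise in Lorentzian geometry. Bernard and Suhr [7, Proposition 4.1] smooth the trapping domains of closed cone fields by writing their boundaries locally as Lipschitz graphs and regularizing those graphs. Bernal and Sánchez [8, Section 4] construct smooth spacelike Cauchy hypersurfaces as level sets of a locally finite sum of bumps, which they build from the Lorentzian distance.

### C. Contributions

We prove both implications of [1, Theorem 2] under its original hypotheses: $F$ is upper semicontinuous with nonempty, compact, convex images, and $\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u)=\emptyset$. The certificate has the form
$$B=\tfrac12-\sum_{p\in P}b_p .$$
The construction rests on two observations.

- A bump $b_p$ built from the distance to a short cone of velocities with apex $p$ is nondecreasing along $F$, except near the base of the cone. This follows from the projection inequality for convex sets.
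- Thickened copies of the bases fit, together with $X_o$, in a closed set that avoids $\operatorname{cl}(X_u)$ and can itself be covered by bumps. The exceptional regions then lie in $\{B<0\}$, where (1) imposes nothing.

These observations replace both the approximation of $F$ in [1] and the converse theorem of [6]. The latter follows as a corollary.

Several ingredients are borrowed. The summation scheme, including the idea of keeping the uncontrolled part of each bump away from the relevant level set, is that of Bernal and Sánchez [8, Lemmas 4.12–4.13 and Proposition 4.14]. The use of the perturbed reachable set goes back at least to [4]. Spending part of the margin to move the endpoints of a solution appears in [5, Lemma 16] and [6, Lemma 1]. The sufficiency proof ends with the usual last-exit-time argument.

Section II collects the textbook facts that we need, and Section III defines strong robust safety. Section IV proves the equivalence. The gradient computation for a single bump is in the Appendix.

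**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The closure, interior, boundary, and convex hull of a set $S$ are $\operatorname{cl}(S)$, $\operatorname{int}(S)$, $\partial S$, and $\operatorname{co}\{S\}$. The distance from $x$ to $S$ is $|x|_S$, with $|x|_\emptyset=+\infty$. Finally, $F(S):=\bigcup_{x\in S}F(x)$ and $[0,\tau]S:=\{tv:t\in[0,\tau],\ v\in S\}$.

## II. Preliminaries

### A. Set-Valued Maps and Differential Inclusions

A map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is *upper semicontinuous* if, given $x$ and $\gamma>0$, we have $F(y)\subset F(x)+\gamma\mathbb B$ for all $y$ near $x$. A map with nonempty compact images is *continuous* if it is continuous for the Hausdorff distance $d_H$.

**Assumption 1.** $F$ is upper semicontinuous, and its images are nonempty, compact, and convex.

Under Assumption 1, the graph of $F$ is closed, and $F(Q)$ and $\operatorname{co}\{F(Q)\}$ are compact whenever $Q$ is compact [9].

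A *solution* to $\dot x\in G(x)$ is a locally absolutely continuous function $\phi$, defined on an interval $[0,T]$ or $[0,T)$, with $\dot\phi(t)\in G(\phi(t))$ almost everywhere. As in [1], the interval $[0,0]$ is allowed. A concatenation of two solutions is a solution.

### B. Distance to a Convex Set

Let $S\subset\mathbb R^n$ be nonempty, closed, and convex. Each $x\in\mathbb R^n$ has a unique nearest point $y\in S$, the function $|\cdot|_S^2$ is continuously differentiable, and
$$\nabla|x|_S^2=2(x-y),\qquad \langle x-y,z-y\rangle\le0\quad\forall z\in S;\tag{2}$$
see [10].

## III. Problem Formulation

For $\varepsilon:\mathbb R^n\to\mathbb R_{>0}$, consider the system
$$\Sigma^s_\varepsilon:\quad\dot x\in F_\varepsilon(x):=\operatorname{co}\{F(x+\varepsilon(x)\mathbb B)\}+\varepsilon(x)\mathbb B .$$

**Definition 3 (Strong robust safety [1]).** A *strong robust-safety margin* is a continuous function $\varepsilon:\mathbb R^n\to\mathbb R_{>0}$ for which $\Sigma^s_\varepsilon$ is safe with respect to $(X_o,X_u)$. We call $\Sigma$ *strongly robustly safe* if it has such a margin.

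The problem is to construct a margin from a certificate, and a certificate from a margin.

## IV. Strong Robust Safety

### A. Sufficient Condition

**Theorem 1.** *Under Assumption 1, if $\Sigma$ admits a barrier certificate $B$ with respect to $(X_o,X_u)$, then it is strongly robustly safe with respect to $(X_o,X_u)$.*

*Proof.* Since $\nabla B$ is continuous and $F$ is locally bounded with closed graph, the set
$$Z:=\{(x,y,w)\in\mathbb R^{3n}:\langle\nabla B(x),\eta+w\rangle\ge0\text{ for some }\eta\in F(y)\}$$
is closed. Measuring distances in $\mathbb R^{3n}$ with the norm $\max\{|x|,|y|,|w|\}$, define the continuous functions
$$\rho(x):=\min\{1,|(x,x,0)|_Z\},\qquad d(x):=\min\{1,|x|_{\partial K}\},\qquad\varepsilon:=\tfrac12(\rho+d).$$
By (1), $\rho>0$ on $\partial K$. Hence $\varepsilon>0$ everywhere, and the open set $U:=\{x:\varepsilon(x)<\rho(x)\}$ contains $\partial K$. If $x\in U$, $|y-x|\le\varepsilon(x)$, and $|w|\le\varepsilon(x)$, then $(x,y,w)\notin Z$. Taking convex combinations gives
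$$\langle\nabla B(x),v\rangle<0\qquad\forall x\in U,\ \forall v\in F_\varepsilon(x).\tag{3}$$

Suppose that a solution $\phi$ to $\Sigma^s_\varepsilon$ satisfies $\phi(0)\in K$ and $\phi(T)\notin K$. Let $t_0$ be the last time in $[0,T]$ at which $\phi$ is in $K$. Then $\phi(t_0)\in\partial K$, so $\phi([t_0,t_1])\subset U$ for some $t_1\in(t_0,T]$. Integrating (3) yields $B(\phi(t_1))<B(\phi(t_0))\le0$, contrary to the choice of $t_0$.

Thus no solution to $\Sigma^s_\varepsilon$ leaves $K$. Since $K$ contains $X_o$ and avoids $X_u$, the function $\varepsilon$ is a margin. ∎

### B. The Converse Problem

The building block of the certificate is the following bump. Its gradient is computed from (2) in the Appendix.

**Proposition 1.** *Let $p\in\mathbb R^n$, let $C\subset\mathbb R^n$ be nonempty, compact, and convex, and let $r,\tau>0$ and $0<s\le\tau r$. Define a truncated cone, its thickened base, and a bump by*
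$$S:=p+[0,\tau]C,\qquad D:=p+\tau(C+r\mathbb B),\qquad b(x):=\Big(\max\Big\{0,\,1-\frac{|x|_S^2}{s^2}\Big\}\Big)^2 .$$
*Then $b$ is continuously differentiable, and $\langle\nabla b(x),\eta\rangle>0$ whenever $x\notin D$, $0<b(x)<1$, and $\eta\in\operatorname{int}(C)$.*

**Assumption 2.** $\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u)=\emptyset$.

**Theorem 2** ([1, Theorem 2]). *Under Assumptions 1 and 2, $\Sigma$ is strongly robustly safe with respect to $(X_o,X_u)$ if and only if some continuously differentiable barrier function candidate satisfies (1).*

*Proof.* Sufficiency is Theorem 1. For necessity, let $\varepsilon$ be a strong robust-safety margin, and let $R$ be the set of points reached by the solutions to $\Sigma^s_\varepsilon$ that start in $X_o$. Then $X_o\subset R$ and $R\cap X_u=\emptyset$.

For $p\in\mathbb R^n$, define
$$r_p:=\tfrac14\min\Big\{1,\min_{x\in p+\mathbb B}\varepsilon(x)\Big\},\qquad C_p:=\operatorname{co}\{F(p+2r_p\mathbb B)\}+r_p\mathbb B,\qquad\tau_p:=\frac{r_p}{1+\max_{v\in C_p}|v|},$$
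and, as in Proposition 1,
$$S_p:=p+[0,\tau_p]C_p,\qquad D_p:=p+\tau_p(C_p+r_p\mathbb B).$$
Since $\varepsilon$ is continuous and positive and $F$ is locally bounded, $\tau_pr_p$ is bounded away from zero when $p$ ranges over a bounded set. Moreover, $\tau_p\le r_p\le\frac14$, and the choice of $\tau_p$ gives
$$p+[0,\tau_p](C_p+2r_p\mathbb B)\subset p+r_p\mathbb B.\tag{4}$$
In particular, $S_p$ and $D_p$ lie in $p+r_p\mathbb B$.

**Step 1: Apart from their apexes, the cones are reachable.** Let $p\in\operatorname{cl}(R)$ and $t\in(0,\tau_p]$. We claim that
$$p+t(C_p+2r_p\mathbb B)\subset R.\tag{5}$$
Given $z$ in the left-hand side, choose $y\in R$ with $|y-p|\le tr_p$. Then
$$v:=\frac{z-y}{t}\in C_p+3r_p\mathbb B=\operatorname{co}\{F(p+2r_p\mathbb B)\}+4r_p\mathbb B .$$
By (4) and the choice of $y$, each point $x$ of the segment $[y,z]$ lies in $p+r_p\mathbb B$. Therefore $\varepsilon(x)\ge4r_p$ and $p+2r_p\mathbb B\subset x+\varepsilon(x)\mathbb B$, so $v\in F_\varepsilon(x)$. The segment, traveled with velocity $v$, is thus a solution to $\Sigma^s_\varepsilon$ from $y\in R$ to $z$. This proves (5).

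Since $R\cap X_u=\emptyset$, it follows that
$$|z|_{X_u}\ge tr_p\qquad\forall z\in p+t(C_p+r_p\mathbb B).\tag{6}$$

**Step 2: A closed set containing all the bases.** Let
$$A:=\operatorname{cl}(X_o)\cup\operatorname{cl}\Big(\bigcup_{p\in\operatorname{cl}(R)}D_p\Big).$$
By (5), $A\subset\operatorname{cl}(R)$. We claim that $A$ avoids $\operatorname{cl}(X_u)$. For $\operatorname{cl}(X_o)$, this is Assumption 2. Any other point $z\in A$ is a limit of points $z_k\in D_{p_k}$ with $p_k\in\operatorname{cl}(R)$. The sequence $(p_k)$ is bounded by (4), so (6) gives $|z|_{X_u}\ge\inf_k\tau_{p_k}r_{p_k}>0$.

**Step 3: One bump at each point of $A$.** Let $p\in A$. The compact set $S_p$ avoids $\operatorname{cl}(X_u)$: the point $p$ does so by Step 2, and all its other points do so by (6). Hence
$$s_p:=\min\Big\{\tau_pr_p,\ \min_{z\in S_p}|z|_{X_u}\Big\}>0 .$$
Let $b_p$ be the bump of Proposition 1 for the data $(p,C_p,r_p,\tau_p,s_p)$. Then $b_p(p)=1$ and $b_p=0$ on $X_u$.

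If $b_p(x)>0$, then $x\in S_p+s_p\mathbb B\subset p+2r_p\mathbb B$, and so $F(x)\subset\operatorname{int}(C_p)$. Since $D_p\subset A$, Proposition 1 gives
$$x\notin A,\quad 0<b_p(x)<1\quad\Longrightarrow\quad\langle\nabla b_p(x),\eta\rangle>0\quad\forall\eta\in F(x).\tag{7}$$

**Step 4: Summation.** For each integer $k\ge0$, cover the compact set $A_k:=\{x\in A:k\le|x|\le k+1\}$ by finitely many of the open sets $\{b_p>\frac12\}$, $p\in A_k$. Let $P$ be the set of all the points $p$ selected in this way. A bounded set contains finitely many points of $P$, and $b_p$ vanishes outside $p+\mathbb B$. Hence the sum in
$$B:=\tfrac12-\sum_{p\in P}b_p\tag{8}$$
is locally finite, and $B$ is continuously differentiable. It is a barrier function candidate, because $B<0$ on $A\supset X_o$ and $B=\frac12$ on $X_u$.

Finally, suppose that $B(x)=0$, as is the case for every $x\in\partial K$, and let $\eta\in F(x)$. Then $x\notin A$, every term $b_p(x)$ in (8) lies in $[0,\frac12]$, and at least one term is positive. The positive terms satisfy $\langle\nabla b_p(x),\eta\rangle>0$ by (7). The other terms attain their minimum at $x$, so their gradients vanish there. Therefore $\langle\nabla B(x),\eta\rangle<0$, which proves (1). ∎

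**Remark 1.** We cover $A$ rather than $\operatorname{cl}(R)$ because $\operatorname{cl}(R)$ may meet $X_u$, as pointed out in [5, Example 13]. For instance, $F(x)=\{-x\}$, $X_o=\{0\}$, and $\varepsilon\equiv\frac12$ give $R=(-1,1)$, and $X_u$ may be $\mathbb R\setminus R$.

The converse theorem on which [1] relies is now a consequence of Theorem 2. We only need that, for continuous $F$, robust safety implies strong robust safety. This is part of [1, Theorem 1], and we include a proof.

**Corollary 1** ([6, Theorem 2]). *Let Assumptions 1 and 2 hold, and let $F$ be continuous. If $\Sigma$ is robustly safe with respect to $(X_o,X_u)$, then it admits a barrier certificate.*

*Proof.* Let $\varepsilon$ be as in Definition 1. The set
$$Y:=\{(x,y)\in\mathbb R^{2n}:d_H(F(x),F(y))\ge\varepsilon(x)/2\}$$
is closed and avoids the diagonal. Hence $\delta(x):=\frac12\min\{\varepsilon(x),|(x,x)|_Y\}$ is continuous and positive. The convex set $F(x)+\frac12\varepsilon(x)\mathbb B$ contains $F(x+\delta(x)\mathbb B)$, so $F_\delta(x)\subset F(x)+\varepsilon(x)\mathbb B$. Thus $\delta$ is a strong robust-safety margin, and Theorem 2 applies. ∎

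## V. Conclusion

Under Assumptions 1 and 2, we proved that strong robust safety is equivalent to the existence of a continuously differentiable barrier certificate. A margin is obtained from a certificate by averaging two distance functions. A certificate is obtained from a margin by summing bumps around reachable cones. Apart from elementary calculus and compactness, the argument uses only the facts recalled in Section II.

## Appendix: Proof of Proposition 1

The set $S$ is the convex hull of $\{p\}\cup(p+\tau C)$, so it is compact and convex. By Section II-B, $b$ is continuously differentiable.

Let $x\notin D$ satisfy $0<b(x)<1$. Write its nearest point in $S$ as $y=p+tv$, with $t\in[0,\tau]$ and $v\in C$. Then $0<|x-y|<s\le\tau r$. We must have $t<\tau$, since otherwise $x\in p+\tau C+\tau r\mathbb B=D$.

For every $w\in C$, convexity of $C$ gives
$$y+(\tau-t)w=p+tv+(\tau-t)w\in p+\tau C\subset S .$$
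Hence $\langle x-y,w\rangle\le0$ for all $w\in C$, by (2). Given $\eta\in\operatorname{int}(C)$, take $w=\eta+\lambda(x-y)$ with $\lambda>0$ small to obtain $\langle x-y,\eta\rangle\le-\lambda|x-y|^2<0$. Using (2) again,
$$\langle\nabla b(x),\eta\rangle=-\frac{4\sqrt{b(x)}}{s^2}\,\langle x-y,\eta\rangle>0 .\qquad∎$$

## References

Statement numbers for [1] and [5]–[8] refer to the arXiv versions.

[1] M. Maghenem and D. Karaki, "On a strong robust-safety notion for differential inclusions," arXiv:2208.12520, 2022.

[2] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[3] R. Wisniewski and C. Sloth, "Converse barrier certificate theorems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[4] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Automat. Control*, vol. 63, 2018; arXiv:1701.03948.

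[5] J. Liu, "Converse barrier functions via Lyapunov functions," *IEEE Trans. Automat. Control*, vol. 67, 2022; arXiv:2007.11086.

[6] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," *ESAIM Control Optim. Calc. Var.*, vol. 31, art. 48, 2025; arXiv:2208.11364.

[7] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: from Conley theory to time functions," *Comm. Math. Phys.*, vol. 359, 2018; arXiv:1512.08410.

[8] A. N. Bernal and M. Sánchez, "On smooth Cauchy hypersurfaces and Geroch's splitting theorem," *Comm. Math. Phys.*, vol. 243, 2003; arXiv:gr-qc/0306108.

[9] J.-P. Aubin and A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*. Springer, 1984.

[10] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
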